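# The Optimal Rate of Strong Convergence to the Nearest Solution of Monotone Variational Inequalities under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the solution of a variational inequality nearest to a given point can be approximated in norm. The Hilbert space is infinite-dimensional, and the operator is monotone, uniformly continuous on the whole space, and satisfies an error bound. Under two compatibility conditions on the modulus of continuity and the error bound, we prove the following. (a) Accuracy $\varepsilon$ requires $(D/\varepsilon)^2K(\varepsilon^2/D)$ operator evaluations, up to absolute factors in $\varepsilon$ and in the count, even for randomized methods. Here $D$ bounds the initial distance and $K$ is an explicit condition number. (b) This bound is attained by a method with one projection and two evaluations per iteration and no inertial term. (c) A parameter-free version converges strongly without any error bound, and keeps the optimal order as $\varepsilon\to0$ when both moduli are powers. (d) For Lipschitz operators with a linear error bound and condition number $\kappa\ge16$, the complexity is $\kappa D^2/\varepsilon^2$, even under cocoercivity, whereas the deterministic complexity for gradients of convex functions is $\sqrt\kappa D/\varepsilon$. In particular, no inertial term can improve the worst-case order of the method in (b).

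## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone. We study the problem of finding $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C. \tag{1}$$

Its solution set is denoted by SOL. A point $x_0\in H$ is fixed throughout, and $z:=P_{\rm SOL}x_0$ is the nearest solution.

The basic convergence theorems for the extragradient method [10] and for Tseng's one-projection variant [25] give weak convergence. Strong convergence is usually enforced by Halpern's anchor [8] or by Haugazeau's projections [9, 2, 22], and the limit is then $z$.

Shehu, Li and Dong [20] combined an anchor, a line search with one projection, and an inertial term in the sense of [1]. They proved strong convergence to $z$ when $C$ is affine and $A$ is uniformly continuous on bounded sets. They added inertia to gain speed, and observed that such a gain seemed to have been proved only for optimization problems. Their theorem gives no rate. Inertial regularized methods continue to be developed [18], so two questions arise. How fast can any method approach $z$? Does inertia help?

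No uniform rate exists without some regularity of the problem (compare [26]), and the standard hypothesis is an error bound [16]. For Lipschitz operators with a linear error bound, several methods converge linearly to *some* solution [24, 12, 21], which in general is not $z$. Upper bounds for selecting a particular solution come from regularization and bilevel methods [4, 6, 19]. The classical lower bounds concern function values [13, 7], fixed point residuals and contractions [17]. We know of no matching lower bound for the distance to $z$ under an error bound, even for Lipschitz operators.

This paper answers both questions in the worst case. Let $\omega$ be a concave modulus of continuity of $A$ on $H$, and let $\|x_0-z\|\le D$. Suppose that the residual at distance $d\le D$ from SOL is at least $\tau(d)$. Define $K(d)$ and $M(\varepsilon)$ by

$$\omega\big(d/\sqrt{K(d)}\big)=\sqrt{K(d)}\,\tau(d),\qquad M(\varepsilon):=\frac{D^2}{\varepsilon^2}\,K\Big(\frac{\varepsilon^2}{D}\Big). \tag{2}$$

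Assume that $16\tau\le\omega$ and that $K$ is non-increasing. For $\dim H=\infty$ and $\varepsilon\le D/20$ we prove:

(a) Every method, possibly randomized, needs more than $M(12\varepsilon)/32$ evaluations of $A$ to come within $\varepsilon$ of $z$ (Theorem 5.2).

(b) A method without inertia needs $O(M(\varepsilon/40))$ iterations, each with one projection and two evaluations (Theorem 4.3).

(c) A parameter-free version does as well whenever $\log^2K=O(D^2/\varepsilon^2)$, up to an additive constant. It converges strongly even without an error bound (Theorem 4.4).

(d) For Lipschitz gradients with a linear error bound, the deterministic complexity is of order $\sqrt{M(\varepsilon)}$ (Theorem 5.5).

For powers, the optimal errors after $N$ evaluations are as follows.

| Operator | $\tau(d)$ | Optimal order of the distance to $z$ |
|---|---|---|
| Lipschitz, or even cocoercive | $\mu d^\beta$, $\beta\ge1$ | $N^{-1/(2\beta)}$ |
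| Hölder with exponent $\nu$ | $\mu d^\beta$, $\beta\ge\nu$ | $N^{-(1+\nu)/(2(1+2\beta-\nu))}$ |
| Lipschitz gradient (deterministic methods) | $\mu d$ | $N^{-1}$ |

For Lipschitz operators, the order of the upper bounds can also be obtained from Tikhonov regularization. The main novelty is the lower bound, which comes from sorting. One pass of bubble sort is a nonexpansive map, its residual controls the distance to its fixed points, and each evaluation reveals only one new coordinate. We adapt this map to an arbitrary modulus of continuity.

Section 2 collects basic facts. Section 3 describes the method and Section 4 analyzes it. Section 5 proves the lower bounds and compares the two sides. Section 6 lists the limitations.

## 2 Preliminaries

Let $N_C$ be the normal cone of $C$. For $y\in C$ put

$$\operatorname{res}(y):=\operatorname{dist}(0,Ay+N_C(y)).$$

The natural residual $\|y-P_C(y-Ay)\|$ is at most $\operatorname{res}(y)$, with equality if $C=H$. Our lower bounds have $C=H$, so all results hold for error bounds stated with either residual.

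**Lemma 2.1** ([3]). *If $A:H\to H$ is monotone and continuous, then $A+N_C$ is maximally monotone and its set of zeros is* SOL, *which is closed and convex. Moreover:*

*(a) For $x\in H$ and $T>0$ there is $p\in C$ with $(x-p)/T\in Ap+N_C(p)$.*

*(b) If $p_i\in C$, $p_i\rightharpoonup p$ and $\operatorname{res}(p_i)\to0$, then $p\in{\rm SOL}$.*

Put

$$Q(x):=\{p:\langle p-x,x_0-x\rangle\le0\},\qquad G(x):=\|z-x_0\|^2-\|x-x_0\|^2.$$

We call $x$ *admissible* if ${\rm SOL}\subset Q(x)$. The point $x_0$ is admissible.

**Lemma 2.2.** *Let ${\rm SOL}\neq\emptyset$.*

*(a) For every $x\in H$, $\ \langle x_0-z,x-z\rangle\le\|x_0-z\|\operatorname{dist}(x,{\rm SOL})$.*

*(b) For admissible $x$, $\ \|x-z\|^2\le G(x)\le2\|x_0-z\|\operatorname{dist}(x,{\rm SOL})$.*

*Proof.* For (a), use $\langle x_0-z,P_{\rm SOL}x-z\rangle\le0$. The first inequality in (b) says that $z\in Q(x)$. For the second, factor $G(x)$ and use $0\le\|z-x_0\|-\|x-x_0\|\le\operatorname{dist}(x,{\rm SOL})$. □

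A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Then $t/\omega(t)$ is non-decreasing, and

$$\omega(t)\le\omega(s)\max\{1,t/s\},\qquad \omega(t)=\int_{(0,\infty]}\min\{t,h\}\,d\pi(h). \tag{3}$$

Here $\pi$ is the nonnegative measure $-\omega''$, with an atom of mass $\lim_{t\to\infty}\omega(t)/t$ at infinity. Every uniformly continuous map on $H$ admits a modulus.

A *method* knows $x_0$, $C$ and the data $\omega,\tau,D$. It evaluates $A$ at points that depend arbitrarily on earlier answers and, if it is randomized, on a random seed. It then returns a point. This covers line searches and all inertial terms.

## 3 Projection-type Method

**Assumption 3.1.** The operator $A:H\to H$ is monotone, ${\rm SOL}\ne\emptyset$, and $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $H$ for a modulus $\omega$.

**Assumption 3.2.** There are $D>0$ and a non-decreasing function $\tau$ on $[0,D]$, vanishing only at $0$, such that:

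(a) $\|x_0-z\|\le D$, and $\operatorname{res}(y)\ge\tau(\min\{\operatorname{dist}(y,{\rm SOL}),D\})$ for all $y\in C$;

(b) $16\tau\le\omega$ on $[0,D]$;

(c) the function $K$ in (2) is non-increasing on $(0,D]$.

**Remark 3.3.** The function $K\mapsto\omega(d/\sqrt K)/\sqrt K$ decreases continuously and strictly to $0$. Hence $K(d)$ is well defined, and concavity gives $K(d)\ge\omega(d)/\tau(d)\ge16$.

Some gap as in (b) is needed for a lower bound. The operator $A=I-P_S$ has $\tau(t)=\omega(t)=t$, and one evaluation gives $z$.

Condition (c) holds for every modulus if $\tau(d)/d$ is non-decreasing. It also holds for $\omega(t)=Lt^\nu$ and $\tau(d)=\mu d^\beta$ with $\beta\ge\nu$, where

$$K(d)=(Ld^{\nu-\beta}/\mu)^{2/(1+\nu)}.\qquad\Diamond$$

The method runs Tseng's iteration from the current point until it has moved far enough to certify a cut. It then takes one Haugazeau step. The absolute tolerance $s$ in the stepsize test follows the idea of universal methods [15, 23].

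**Algorithm 3.4.**

(S.0) Choose $s_0,\gamma_0>0$ and an integer $\ell\ge1$. Set $x:=x_0$, $s:=s_0$, $\gamma:=\gamma_0$.

(S.1) Start an *attempt*: set $w:=x$ and $k:=0$.

(S.2) Compute
$$y:=P_C(w-\gamma Aw),\qquad w^+:=y-\gamma(Ay-Aw).$$
If $\|w^+-y\|>\max\{s,\frac12\|w-y\|\}$, *reject*: halve $\gamma$ and repeat (S.2). Otherwise *accept*: set $w:=w^+$ and $k:=k+1$.

(S.3) If $\|w-x\|^2\ge2ks^2$, the attempt *succeeds*. Replace $x$ by $P_{Q(x)\cap V}x_0$, where
$$V:=\{p:\langle w-x,p-x\rangle\ge\tfrac14\|w-x\|^2\},$$
and go to (S.1).

(S.4) If $k=\ell$, the attempt *fails*: halve $s$ and go to (S.1). Otherwise go to (S.2).

An *iteration* is one execution of (S.2), accepted or not. A *step* is an accepted iteration. We write $x_n$ for the value of $x$ after $n$ iterations.

**Remark 3.5.** (a) Each iteration uses one projection onto $C$ and two evaluations of $A$. The projection in (S.3) is onto two half-spaces and has a closed form [9, 2].

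(b) The *parameter-free version* works in rounds $j=1,2,\dots$. Round $j$ performs $2^j$ iterations with
$$s_0=\gamma_0=2^j,\qquad \ell=\lceil2^j/j^2\rceil.$$
It begins at (S.1) with the point $x$ left by the previous round. The anchor $x_0$ never changes. $\Diamond$

**Lemma 3.6.** *Let Assumption 3.1 hold.*

*(a) A rejection occurs only if $\gamma>s/(2\omega(s))$. Hence $\gamma\ge\min\{\gamma_0,s/(4\omega(s))\}$ at all times.*

*(b) Every step satisfies $\|w^+-y\|\le\max\{s,\|w^+-w\|\}$. For $p\in C$ and $\xi\in Ap+N_C(p)$, it also satisfies*
$$\|w^+-p\|^2\le\|w-p\|^2-2\gamma\langle\xi,y-p\rangle+s^2. \tag{4}$$

*(c) The point $x$ stays admissible. A success after $k$ steps decreases $G(x)$ by at least $ks^2/8$.*

*Proof.* (a) If $\gamma\le s/(2\omega(s))$, then (3) gives $\|w^+-y\|\le\frac12\max\{s,\|w-y\|\}$. The second claim follows because $s$ never increases and $t/\omega(t)$ is non-decreasing.

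(b) The first claim follows from the test and the triangle inequality. Next, $g:=(w-w^+)/\gamma$ belongs to $Ay+N_C(y)$, and

$$\|w^+-p\|^2-\|w-p\|^2=\|w^+-y\|^2-\|w-y\|^2-2\gamma\langle g,y-p\rangle.$$

The test bounds $\|w^+-y\|^2-\|w-y\|^2$ by $s^2$. Monotonicity gives $\langle g,y-p\rangle\ge\langle\xi,y-p\rangle$.

(c) For $p\in{\rm SOL}$, sum (4) with $\xi=0$ to get $\|w-p\|^2\le\|x-p\|^2+ks^2$. At a success $ks^2\le\frac12\|w-x\|^2$, so $p\in V$. Thus the new point $x'$ is well defined, and ${\rm SOL}\subset Q(x)\cap V\subset Q(x')$. Since $x'\in Q(x)\cap V$,

$$G(x)-G(x')\ge\|x'-x\|^2\ge\tfrac1{16}\|w-x\|^2\ge ks^2/8.\qquad\square$$

## 4 Convergence Analysis

Successes make progress by Lemma 3.6. We now show that a failure places $x$ near a point with a small residual.

**Lemma 4.1.** *Let Assumption 3.1 hold. Suppose an attempt from $x$ has made $k\ge1$ steps without success, all with stepsizes at least $s/(4\omega(s))$. Then there is $p\in C$ with*

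$$\|x-p\|\le9s\sqrt k,\qquad \operatorname{res}(p)\le36\,\omega(s)/\sqrt k.$$

*Proof.* Put $R:=s\sqrt{2k}$. All points $w$ of these steps lie within $R$ of $x$. By Lemma 3.6(b), all points $y$ lie within $3R$ of $x$.

Let $T\ge ks/(4\omega(s))$ be the sum of the $k$ stepsizes. Take $p$ from Lemma 2.1(a), and put $a:=\|x-p\|$. In each step $\langle x-p,y-p\rangle\ge a^2-3Ra$. Summing (4) with $\xi=(x-p)/T$ gives

$$0\le a^2-2(a^2-3Ra)+R^2/2.$$

Hence $a\le(3+\sqrt{9.5})R\le9s\sqrt k$. Finally, $\operatorname{res}(p)\le a/T$. □

**Lemma 4.2.** *Let Assumptions 3.1 and 3.2 hold. Let $0<\rho\le D$, $K:=K(\rho)$ and $\sigma:=D/\sqrt K$. Start Algorithm 3.4 from any admissible point, with*

$$s_0\ge\sigma,\qquad\gamma_0\ge\sigma/\omega(\sigma),\qquad\ell\ge1600K.$$

*Then $G(x_n)\le1600D\rho$ whenever*

$$n\ge25600\,\frac{KD}{\rho}+\ell\log_2\frac{2s_0\sqrt K}{\rho}+\log_2\frac{4\gamma_0\sqrt K\,\omega(\rho/\sqrt K)}{\rho}. \tag{5}$$

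*Proof.* Call the period with $s=s_i:=2^{-i}s_0$ *level* $i$. Put $d_i:=s_i\sqrt K$, and let $I$ be the last index with $d_I\ge\rho$.

Consider the failure that ends a level $i\le I$ with $d_i\le D$. Its stepsizes are at least $s_i/(4\omega(s_i))$ by Lemma 3.6(a), because $s_i\le\sigma$. Apply Lemma 4.1 to its first $k=\lceil1600K\rceil$ steps. Since $K\ge K(d_i)$,

$$\operatorname{res}(p)<\omega(d_i/\sqrt K)/\sqrt K\le\tau(d_i).$$

The error bound gives $\operatorname{dist}(p,{\rm SOL})<d_i$. Therefore

$$\operatorname{dist}(x,{\rm SOL})\le(9\sqrt{1601}+1)d_i\le400d_i.$$

By Lemma 2.2(b), the next level begins with $G(x)\le800Dd_i=1600Dd_{i+1}$. A level $i$ with $i=0$ or $d_{i-1}>D$ begins with $G(x)\le D^2\le2Dd_i$. So in all cases

$$G(x)\le1600Dd_i\quad\text{at the start of level }i,\qquad0\le i\le I+1. \tag{6}$$

As $d_{I+1}<\rho$ and $G$ never increases, it remains to count the iterations of levels $0,\dots,I$.

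By (6) and Lemma 3.6(c), the successful attempts of level $i$ contain at most $8\cdot1600Dd_i/s_i^2=12800KD/d_i$ steps. The sum over $i\le I$ is at most the first term of (5).

There are $I+1$ failed attempts, each with $\ell$ steps. They account for the second term.

Each rejection halves $\gamma$, and $\gamma$ stays at least $s_*/(4\omega(s_*))$, where $s_*=\rho/\sqrt K$. This gives the third term. □

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le D$. Put $\rho:=\varepsilon^2/(1600D)$, $K:=K(\rho)$ and $\sigma:=D/\sqrt K$. Choose $s_0=\sigma$, $\gamma_0=\sigma/\omega(\sigma)$ and $\ell=\lceil1600K\rceil$. Then $\|x_n-z\|\le\varepsilon$ for all $n\ge26000\,M(\varepsilon/40)$.*

*Proof.* Let $X:=D/\rho\ge1600$, so that $KX=M(\varepsilon/40)$. The right side of (5) is at most

$$25600KX+1601K\log_2(2X)+\log_2(4X)\le26000KX.$$

Apply Lemmas 4.2 and 2.2(b). □

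The moduli need not be known in advance.

**Theorem 4.4.** *Let $\{x_n\}$ be generated by the parameter-free version.*

*(a) Under Assumption 3.1 alone, $x_n\to z$ strongly.*

*(b) Let Assumption 3.2 also hold, let $0<\varepsilon\le D$, and put $K:=K(\varepsilon^2/(1600D))$. Then $\|x_n-z\|\le\varepsilon$ for all*
$$n\ge n_0+cK\big(D^2/\varepsilon^2+\log^2K\big),$$
*where $c$ is an absolute constant and $n_0$ depends only on $\omega$ and $D$.*

*Proof.* (a) Fix $s=2^{-i}$. In round $j$, count the iterations made while the tolerance is at least $s$. By Lemma 3.6, at most $8\|z-x_0\|^2/s^2$ of them are steps of successful attempts, and $O(j)$ are rejections. At most $(i+j+1)\lceil2^j/j^2\rceil$ are steps of other attempts. The total is $o(2^j)$.

So for large $j$ the round contains a failure with tolerance $s$, and its stepsizes are at least $s/(4\omega(s))$. Lemma 4.1 with $k=1$ gives an index $n_i$ and a point $p_i\in C$ with

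$$\|x_{n_i}-p_i\|\le9\cdot2^{-i},\qquad\operatorname{res}(p_i)\le36\,\omega(2^{-i}).$$

The sequence $\{x_{n_i}\}$ is bounded, and by Lemma 2.1(b) a subsequence converges weakly to a solution. Along that subsequence, $\liminf\|x_{n_i}-x_0\|\ge\|z-x_0\|$. Since $G(x_n)$ is non-increasing and nonnegative, $G(x_n)\to0$. Now use Lemma 2.2(b).

(b) Let $\rho$ and $X$ be as in Theorem 4.3, and consider a round $j$ with

$$2^j\ge10^5K(X+j^2). \tag{7}$$

For $j\ge j_0(\omega,D)$ we have $2^j\ge\max\{D,D/\omega(D)\}$, so Lemma 4.2 applies to this round. Moreover $\sqrt K/\rho\le2^j/D$ and $\omega(\rho/\sqrt K)\le\omega(D)$. After enlarging $j_0$, both logarithms in (5) are at most $3j$, and the right side of (5) is at most

$$0.256\cdot2^j+3j(2^j/j^2+1)+3j\le2^j.$$

The round therefore ends with $G(x)\le\varepsilon^2$. Since $\log^2X=O(X)$, condition (7) holds once $2^j$ exceeds an absolute multiple of $K(X+\log^2K)$. Round $j$ ends before iteration $2^{j+1}$. □

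## 5 Lower Bounds and Comparison

We first construct the sorting operator. For $v=(v_0,\dots,v_n)\in\mathbb R^{n+1}$ let $m_i:=\max\{v_0,\dots,v_i\}$. Define $F^\omega:\mathbb R^{n+1}\to\mathbb R^{n+1}$ by

$$F^\omega_0(v):=-\omega(m_n-m_0),\qquad F_i^\omega(v):=\omega(m_n-m_{i-1})-\omega(m_n-m_i),\quad1\le i\le n.$$

**Lemma 5.1.** *For every modulus $\omega$, the map $F^\omega$ is monotone and satisfies*
$$\|F^\omega(v)-F^\omega(v')\|\le2\omega(\|v-v'\|).$$
*If $\omega(t)=Lt$, it is $\frac1{2L}$-cocoercive.*

*Proof.* Let $F$ be the map obtained for $\omega(t)=t$. The *comparator* $(v_0,v_i)\mapsto(\max\{v_0,v_i\},\min\{v_0,v_i\})$ equals $2P-I$, where $P$ is the projection onto $\{v_0\ge v_i\}$. It is therefore nonexpansive.

Applying the comparators for $i=1,\dots,n$ in this order puts $m_n$ in position $0$ and $v_i+m_{i-1}-m_i$ in position $i$. The result is $v-F(v)$. Hence $I-F$ is nonexpansive, that is,

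$$\langle F(v)-F(v'),v-v'\rangle\ge\tfrac12\|F(v)-F(v')\|^2. \tag{8}$$

For $h\in(0,\infty]$, let $\hat v$ be $v$ with $v_0$ replaced by $\max\{v_0,m_n-h\}$, and put $F^h(v):=F(\hat v)$. The running maxima of $\hat v$ are $m_n-\min\{m_n-m_i,h\}$. So $F^h$ is the map obtained for the modulus $\min\{t,h\}$.

Its component $F_0^h$ lies in $[-h,0]$, and equals $-h$ whenever $\hat v_0>v_0$. Consequently

$$\big(F^h_0(v)-F^h_0(v')\big)\big((v_0-\hat v_0)-(v_0'-\hat v_0')\big)\ge0.$$

Adding this to (8) at $\hat v,\hat v'$ shows that $F^h$ also satisfies (8). In particular it is monotone and 2-Lipschitz.

The other components of $F^h$ are nonnegative, with sum at most $h$. Thus

$$\|F^h(v)-F^h(v')\|\le2\min\{\|v-v'\|,h\}.$$

By (3), $F^\omega=\int F^h\,d\pi(h)$, and the claims follow. □

The next theorem uses the resisting oracle technique of [13].

**Theorem 5.2.** *Let $\dim H=\infty$, and let $\omega,\tau,D$ satisfy Assumption 3.2(b) and (c). Let $0<\varepsilon\le D/20$ and $N\le M(12\varepsilon)/32$. For every randomized method using $N$ evaluations, there is a problem with $C=H$ that satisfies Assumptions 3.1 and 3.2, on which the output $x$ has $\|x-z\|>\varepsilon$ with probability at least $0.9$. If $\omega(t)=Lt$, the operator is $\frac1L$-cocoercive.*

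*Proof.* Translate so that $x_0=0$. Put

$$\rho:=\frac{144\varepsilon^2}{D}\le0.36D,\qquad W:=\frac{K(\rho)}{16}\ge1,\qquad n:=\Big\lceil\frac{WD}\rho\Big\rceil,\qquad a:=\frac{\rho}{4\sqrt W}.$$

Then $N\le n/2$ and $W\le n\le1.36\,WD/\rho$. Let $a_i:=a(2-i/n)$ for $1\le i\le n$.

*Step 1: The operator.* Let $e_0,\dots,e_n$ be orthonormal vectors, to be chosen in Step 3. Put

$$\bar z:=\sum_{i=1}^na_i\Big(\frac{e_0}{\sqrt W}-e_i\Big),\qquad Ex:=\Big(\frac{\langle x,e_0\rangle}{\sqrt W},\langle x,e_1\rangle,\dots,\langle x,e_n\rangle\Big).$$

Note that $\|E\|\le1$. Write $v=v(x):=E(x-\bar z)$, so that $v_i=\langle x,e_i\rangle+a_i$ for $i\ge1$. Define two closed convex sets by

$$S:=\{x:v_0\ge0,\ v_0\ge v_i\ \forall i\ge1\}\ \subset\ S':=\{x:v_0\ge0,\ v_0\ge v_i-2a\ \forall i\ge1\}.$$

Let $\Psi(u):=\omega(\|u\|)u/\|u\|$ with $\Psi(0)=0$, and set

$$A_1x:=E^*F^\omega(v(x)),\qquad A_2x:=\Psi(x-P_{S'}x),\qquad A:=\tfrac14(A_1+A_2).$$

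By Lemma 5.1, $A_1$ is monotone and has modulus $2\omega$.

The map $A_2$ is the gradient of the convex function $x\mapsto\int_0^{\operatorname{dist}(x,S')}\omega(t)\,dt$, so it is monotone. By (3), $\Psi$ is the $\pi$-integral of the projections onto the balls of radius $h$ about $0$, so it has modulus $2\omega$. Since $I-P_{S'}$ is nonexpansive, $A_2$ also has modulus $2\omega$.

Hence $A$ is monotone with modulus $\omega$. If $\omega(t)=Lt$, then $A_1$ and $A_2$ are $\frac1{2L}$- and $\frac1L$-cocoercive, so $A$ is $\frac4{3L}$-cocoercive.

*Step 2: The error bound and the nearest solution.* Both $A_1$ and $A_2$ vanish on $S$. Let $d:=\operatorname{dist}(x,S)>0$ and $d':=\operatorname{dist}(x,S')$.

Suppose first that $d'\ge d/2$. Monotonicity of $A_1$ and the inclusion $S\subset S'$ give

$$4\langle Ax,x-P_Sx\rangle\ge\langle A_2x,x-P_Sx\rangle\ge\omega(d')d'.$$

Thus $\|Ax\|\ge\omega(d)/16\ge\tau(\min\{d,D\})$.

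Suppose next that $d'<d/2$. Since $S'+\frac\rho2e_0\subset S$, we have $d\le d'+\rho/2$, and so $d<\rho$.

Put $\delta:=m_n-v_0$. Moving along $e_0$ shows that $d\le\sqrt W\max\{\delta,-v_0\}$. But $-v_0\sqrt W\le d'<d$, so $\delta\ge d/\sqrt W$.

Also $\langle A_2x,e_0\rangle\le0$, because $S'+\mathbb R_+e_0\subset S'$. Using $K(d)\ge K(\rho)=16W$, we obtain

$$\|Ax\|\ge-\langle Ax,e_0\rangle\ge\frac{\omega(d/\sqrt W)}{4\sqrt W}\ge\frac{\omega(d/\sqrt{K(d)})}{\sqrt{K(d)}}=\tau(d).$$

Hence ${\rm SOL}=S$ and the error bound holds.

We have $\bar z\in S$, and $\langle\bar z,x-\bar z\rangle=\sum_ia_i(v_0-v_i)\ge0$ for $x\in S$. Therefore $z=\bar z$. Finally,

$$\|z\|^2\le\frac{4n^2a^2}W+4na^2\le\frac{8n^2a^2}{W}=\frac{n^2\rho^2}{2W^2}\le D^2.$$

*Step 3: One evaluation reveals one direction.* For $k\le n$, let $A^{(k)}$ be defined like $A$, but using only the coordinates $v_0,\dots,v_k$ in $F^\omega$ and in $S'$. It depends only on $e_0,\dots,e_k$ and on numbers already fixed. We claim that

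$$|\langle x,e_j\rangle|\le\frac a{2n}\ \text{ for all }k\le j\le n\quad\Longrightarrow\quad Ax=A^{(k)}x. \tag{9}$$

Indeed, for $j>k$ we then have $v_j\le v_k$, since $a_j\le a_k-a/n$. Hence $m_j=m_k$, so the two versions of $A_1$ agree at $x$.

Also $v_j\le2a$ for $j>k$. The projection of $x$ onto the truncated version of $S'$ leaves these coordinates unchanged and has $v_0\ge0$. It therefore lies in $S'$ and equals $P_{S'}x$. This proves (9).

Fix an orthonormal sequence in $H$ and let $e_0$ be its first member. Simulate the method, answering its $k$-th query $x^k$ by $A^{(k)}x^k$. Let $x^{N+1}$ be the output.

The random points $x^1,\dots,x^k$ are determined by the seed and by $e_0,\dots,e_{k-1}$. An orthonormal sequence converges weakly to $0$. So, for $k=1,\dots,n$ in turn, we can choose an unused member $e_k$ of the sequence such that

$$\mathbb P\Big(\max_{i\le\min\{k,N+1\}}|\langle x^i,e_k\rangle|>\frac a{2n}\Big)\le\frac1{10n}.$$

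With probability at least $0.9$, none of these $n$ events occurs. In that case (9) shows that the simulation is the true run on $A$. Moreover $|\langle x^{N+1}-z,e_j\rangle|\ge a/2$ for all $j>N$. Thus

$$\|x^{N+1}-z\|^2\ge(n-N)\frac{a^2}4\ge\frac{na^2}8\ge\frac{D\rho}{128}>\varepsilon^2.\qquad\square$$

Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which some randomized method returns a point within $\varepsilon$ of $z$, with probability at least $1/2$, on every problem satisfying Assumptions 3.1 and 3.2 with the given $\omega,\tau,D$. Theorems 4.3 and 5.2 give our main result.

**Corollary 5.3.** *Let $\dim H=\infty$, let Assumption 3.2(b) and (c) hold, and let $0<\varepsilon\le D/20$. Then*

$$\tfrac1{32}M(12\varepsilon)\le\mathcal N(\varepsilon)\le52002\,M(\varepsilon/40).$$

*In particular, let $\omega(t)=Lt^\nu$ and $\tau(d)=\mu d^\beta$, with $0<\nu\le1$, $\beta\ge\nu$ and $16\mu D^\beta\le LD^\nu$. Then, with constants depending only on $\nu$ and $\beta$,*

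$$\mathcal N(\varepsilon)\asymp\Big(\frac{L\,D^{1+\beta}}{\mu\,\varepsilon^{1+2\beta-\nu}}\Big)^{2/(1+\nu)}.$$

*The parameter-free method attains this order as $\varepsilon\to0$.*

The last statement follows from Theorem 4.4(b), since $\log^2K=O(\log^2(1/\varepsilon))$ in this case. The problems in Theorem 5.2 satisfy the assumptions of [20], so the lower bound applies to the inertial method of that paper, with any choice of parameters.

For fixed point problems, Halpern's original iteration is already optimal.

**Corollary 5.4.** *Let $\dim H=\infty$ and $\kappa\ge8$. Consider nonexpansive maps $T:H\to H$ with $\operatorname{Fix}T\neq\emptyset$ and $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-Tx\|$ on $H$. Let $z=P_{\operatorname{Fix}T}x_0$, with $\|x_0-z\|\le D$. The iteration $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$ satisfies*

$$\|x_N-z\|\le2D\sqrt{\kappa/(N+1)}.$$

*Every randomized method using $N\ge1$ evaluations has, on some such problem, an error exceeding $D\min\{\frac1{20},\frac1{48}\sqrt{\kappa/N}\}$ with probability at least $0.9$.*

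*Proof.* Lieder [11] proved that $\|x_k-Tx_k\|\le2D/(k+1)$. Combine this with the error bound, Lemma 2.2(a) and the inequality $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$. We get

$$\begin{aligned}(k+2)^2\|x_{k+1}-z\|^2&\le(k+1)^2\|x_k-z\|^2+2(k+2)\langle x_0-z,x_{k+1}-z\rangle\\&\le(k+1)^2\|x_k-z\|^2+4\kappa D^2.\end{aligned}$$

Summation gives the upper bound.

For the lower bound, apply Theorem 5.2 with $\omega(t)=2t$ and $\tau(d)=d/\kappa$, so that $K=2\kappa$. The map $T=I-A$ is nonexpansive by cocoercivity. Step 2 of that proof gives $\|Ax\|\ge d/\kappa$ for all $d$, including $d>D$. □

We finally turn to optimization problems, where an inertial method does achieve a better order.

**Theorem 5.5.** *Let $\dim H=\infty$, $\omega(t)=Lt$, $\tau(d)=\mu d$ and $\kappa:=L/\mu\ge16$. Among the problems satisfying Assumptions 3.1 and 3.2, consider those in which $A$ is the gradient of a convex function $f$. For $0<\varepsilon\le D/20$, the number of evaluations that deterministic methods need to come within $\varepsilon$ of $z$ is of order $\sqrt\kappa D/\varepsilon$.*

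*Proof.* *Upper bound.* Let $\lambda_j:=4^{-j}\mu$, and let $p_j$ minimize $f+\frac{\lambda_j}2\|\cdot-x_0\|^2$ over $C$. Monotonicity gives $\langle x_0-p_j,p_j-z\rangle\ge0$. Hence $p_j$ lies within $D$ of both $x_0$ and $z$, and $\operatorname{res}(p_j)\le\lambda_jD$. By Lemma 2.2(a) and the error bound,

$$\|p_j-z\|^2\le\langle x_0-z,p_j-z\rangle\le D\operatorname{dist}(p_j,{\rm SOL})\le4^{-j}D^2.$$

On the $j$-th problem, $k$ steps of the accelerated projected gradient method started at $u$ leave an objective gap of at most $2(L+\lambda_j)\|u-p_j\|^2/(k+1)^2$ [5]. By strong convexity, $\lceil8\sqrt{1+L/\lambda_j}\rceil$ steps divide the distance to $p_j$ by $4$.

Perform these steps for $j=1,2,\dots$ in succession, starting from $x_0$. By induction, stage $j$ ends within $\frac52\,2^{-j}D$ of $z$. The total cost up to that point is $O(2^j\sqrt\kappa)$.

*Lower bound.* We place Nesterov's chain [14] inside a cone constraint. Take $C=H$ and $x_0=0$, and let the method use $N$ evaluations. Put

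$$W:=\kappa/8,\qquad n:=\max\{N,\lceil\sqrt W\rceil\},\qquad\theta:=1-\frac1{2n}.$$

For an orthonormal sequence $e_0,e_1,\dots$ and constants $\alpha>0$ and $b$, define

$$c(x):=\frac{\langle x,e_0\rangle}{\sqrt W}-b,\qquad r(x):=\big(\langle x,e_1\rangle-\alpha,\ \langle x,e_2-e_1\rangle,\ \langle x,e_3-e_2\rangle,\dots\big).$$

Let $\mathcal K:=\{(c,r)\in\mathbb R\times\ell^2:c\ge\|r\|\}$, and set

$$f(x):=\tfrac L8\operatorname{dist}^2\big((c(x),r(x)),\mathcal K\big).$$

The linear part of $(c,r)$ has norm at most $2$, so $\nabla f$ is $L$-Lipschitz. With $g:=\|r\|-c$ we have ${\rm SOL}=\{g\le0\}$.

Let $u:=(I-P_{\mathcal K})(c(x),r(x))$, and write $g_+:=\max\{g(x),0\}$. Then $\|u\|\ge g_+/\sqrt2$. Since $u\in-\mathcal K$, its first component has absolute value at least $\|u\|/\sqrt2$. Moving along $e_0$ gives $\operatorname{dist}(x,{\rm SOL})\le\sqrt Wg_+$. Hence

$$\|\nabla f(x)\|\ge\frac{Lg_+}{8\sqrt W}\ge\mu\operatorname{dist}(x,{\rm SOL}).$$

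Put

$$q:=\alpha\sum_{j\ge1}\theta^je_j,\qquad\bar z:=q+\frac{2n\|q\|}{\sqrt W}e_0.$$

Choose $\alpha$ so that $\|\bar z\|=D$, and choose $b$ so that $g(\bar z)=0$. Neither constant depends on the vectors $e_j$.

Since $r_j(\bar z)=-\alpha(1-\theta)\theta^{j-1}$, we have

$$\nabla g(\bar z)=-\frac{e_0}{\sqrt W}-(1-\theta)\frac q{\|q\|}=-\frac{\bar z}{2n\|q\|}.$$

Thus $z=\bar z$. Also $D^2\le5n^2\|q\|^2/W$.

If $x\perp e_j$ for all $j\ge k$, then $r(x)$ is supported on its first $k$ entries. The second component of $u$ is a multiple of $r(x)$. So $\nabla f(x)$ depends only on $x$ and $e_0,\dots,e_k$.

We may therefore choose $e_k$ orthogonal to the first $k$ queries for $k\le N$, and choose all later $e_j$ orthogonal to every query and to the output. The error is then at least

$$\theta^N\|q\|\ge\frac{\|q\|}2\ge\frac{D\sqrt W}{2\sqrt5\,n}.$$

If $n=\lceil\sqrt W\rceil$, this exceeds $D/20$. Accuracy $\varepsilon$ thus forces $n=N$ and $N\ge\sqrt WD/(2\sqrt5\,\varepsilon)$. □

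## 6 Final Remarks

Under Assumptions 3.1 and 3.2, the worst-case speed of convergence to the nearest solution is governed by the single function $M$ in (2), and it is attained without inertia. For Lipschitz operators with a linear error bound, the complexity falls to its square root for gradients, but cocoercivity alone gives no such gain. These are worst-case statements, and inertia may still help on individual problems. The constants have not been optimized, and we make no numerical claims.

Our method evaluates $A$ outside $C$ and assumes uniform continuity on all of $H$, which is stronger than the continuity assumption in [20]. Three cases remain open: error bounds for which $K$ is not monotone, the gradient case for general $\omega$ and $\tau$, and the necessity of the term $K\log^2K$ in Theorem 4.4.
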